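# Upper Regular Convexificators of Continuous-Time Cost Functionals and Sharp Thresholds Along Brownian Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the functionals $\Theta(R)=\int_0^1\theta(t,R(t))\,dt$ on $L^\infty_m[0,1]$ whose integrands are Lipschitz in the state and have a prescribed concave modulus of continuity $\omega$ in time. We characterize the trajectories at which all these functionals have an upper regular convexificator. We also characterize those at which all their upper Dini derivatives can be computed under the integral sign. For fixed $\omega$ and almost every one-dimensional Brownian path, the first property holds if and only if $\omega(h)=o(\sqrt h)$, and the second if and only if $\int_0^1(\omega(h)/\sqrt h)^{2/3}\,dh/h<\infty$.

**Keywords.** Continuous-time programming, convexificator, Dini derivative, occupation measure, Brownian motion.

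## 1 Introduction

Continuous-time programming goes back to Bellman [4], and its Lipschitz theory to Brandão, Rojas-Medar and Silva [6]. Ansari Ardali [3] formulated optimality conditions for such problems with convexificators, in the sense of Jeyakumar and Luc [12] and Dutta and Chandra [11].

An upper regular convexificator describes the upper Dini derivative exactly, whereas an upper semi-regular one only bounds it. Remark 1 of [3] obtains regular convexificators from differentiability almost everywhere. That argument does not tell us whether the cost functional has one at a given trajectory. Moreover, the proof of Theorem 2 of [3] passes from the functional to its integrand by Fatou's lemma, which may lose information. This suggests two questions about the trajectory itself.

*At which trajectories does every cost functional have an upper regular convexificator? At which trajectories is Fatou's inequality always an equality?*

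We answer both for integrands that are Lipschitz in the state and have a concave modulus $\omega$ in time. Translate the occupation measure of the graph of the trajectory in the state variable, and measure displacements in the Kantorovich norm associated with $\omega$. The second property is equivalent to differentiability of these translates (Theorem 1). The first is equivalent to their smoothness in Zygmund's sense (Theorem 2), which is weaker.

We then decide both criteria for one-dimensional Brownian motion (Theorems 3 and 4). For instance, let $\omega(h)=\sqrt h\,(\log 1/h)^{-\beta}$ near $0$. Almost surely, the first property holds exactly when $\beta>0$, and the second exactly when $\beta>3/2$. In the latter case every integrand of the class is differentiable in the state at almost every point of the path. For one integrand fixed in advance this follows from Fubini's theorem, but here the integrand may depend on the path.

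For a fixed integrand, equality in the subdifferential formula for an integral is known under Clarke regularity [8, 16]. The closest results on all Lipschitz functions at once are due to Alberti and Marchese [2] and De Philippis and Rindler [10]. Their connection with closability of the gradient is studied in [1]; see also [5, 19]. For autonomous or jointly Lipschitz integrands, the equivalence of (c), (d) and (e) in Theorem 1 should therefore be regarded as known. The smoothing effect of integration along irregular paths is studied in [7, 9]. To our knowledge, the criterion of Theorem 2 and the two Brownian thresholds are new.

Section 2 contains the notation and the preparatory lemmas. Section 3 contains the main results.

## 2 Notations and Preliminaries

We take the time horizon to be $1$ and consider

$$\text{(CTP)}\qquad \min\ \Theta(R)=\int_0^1\theta(t,R(t))\,dt\quad\text{s.t.}\quad \rho_i(t,R(t))\le0\ \text{ a.e.},\ i=1,\dots,r.$$

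Trajectories and directions are elements of $L^\infty_m[0,1]$, with norm $\|d\|=\operatorname{ess\,sup}|d(t)|$. For a Lipschitz function $\psi$ on a Banach space $Y$, put

$$\psi^+(y;d)=\limsup_{\sigma\downarrow0}\frac{\psi(y+\sigma d)-\psi(y)}{\sigma}.$$

A weak\* closed set $\partial^*\psi(y)\subset Y^*$ is

- an *upper semi-regular convexificator* if $\psi^+(y;d)\le\sup_{\xi\in\partial^*\psi(y)}\langle\xi,d\rangle$ for all $d$;
- an *upper regular convexificator* (u.r.c.) if equality holds for all $d$.

By the Hahn–Banach theorem, a u.r.c. exists if and only if $\psi^+(y;\cdot)$ is convex.

Throughout, $\omega$ is continuous, concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0$. The class $\mathcal L_\omega$ consists of the integrands satisfying

$$|\theta(t,x)-\theta(t',x')|\le L\,\varrho\big((t,x),(t',x')\big),\qquad \varrho\big((t,x),(t',x')\big)=\omega(|t-t'|)+|x-x'|,$$

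for some $L$. The least such $L$ is denoted by $[\theta]$. Integrands given for $t\in[0,1]$ extend to $t\in\mathbb R$ with the same constant. Fatou's lemma gives

$$\Theta^+(R;d)\le\int_0^1\theta^+(t,R(t);d(t))\,dt.\tag{1}$$

**Example 1.** Let a constraint $\rho\in\mathcal L_\omega$ be active on a set $A$ of positive measure. Suppose that $\rho^+(t,R(t);v(t))<0$ a.e. on $A$, as under the constraint qualification of [3]. For $\theta=\min\{\rho,0\}$ we have $\Theta^+(R;v1_A)<0$ and $\Theta^+(R;-v1_A)\le0$. Thus $\Theta$ has no u.r.c. at $R$.

Fix a trajectory $R$. If $\omega\equiv0$, put $X=\mathbb R^m$ and $z(t)=R(t)$. Otherwise put $X=\mathbb R\times\mathbb R^m$ and $z(t)=(t,R(t))$, and identify $\mathbb R^m$ with $\{0\}\times\mathbb R^m$. Let $\mu$ be the image under $z(\cdot)$ of Lebesgue measure on $[0,1]$, and let $\mu_y$ be its translate by $y\in\mathbb R^m$. The Kantorovich norm of a compactly supported measure $\nu$ of total mass zero is

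$$\|\nu\|_\omega=\sup\Big\{\int\theta\,d\nu:[\theta]\le1\Big\}.$$

If $0<\omega'(0)<\infty$, we may assume $\omega(h)=h$, which only changes constants, and we put $V=X$. In all other cases put $V=\mathbb R^m$. We write $D$ for the gradient along $V$ and $\nabla$ for the gradient in $x$. Note that $|D\theta|\le2[\theta]$ for smooth $\theta$. Mollification approximates uniformly and does not increase $[\theta]$.

Put

$$Q_\sigma(\theta;d)=\frac1\sigma\int_0^1\big[\theta(z(t)+\sigma d(t))-\theta(z(t))\big]dt,\qquad S(\theta;d)=\sup_{\sigma>0}Q_\sigma(\theta;d).$$

Then

$$|Q_\sigma(\theta;d)|\le\min\{[\theta]\,\|d\|,\ 2\sup|\theta|/\sigma\},\tag{2}$$

so $S(\theta;d)\ge0$ for bounded $\theta$. For $v\in L^1(\mu;V)$ write $v\cdot d=\int_0^1\langle v(z(t)),d(t)\rangle dt$. If $\theta$ is smooth, then $Q_\sigma(\theta;d)\to D\theta\cdot d$ as $\sigma\downarrow0$, uniformly for $\|d\|\le1$.

A *null sequence* is a sequence $g_k\in C^\infty(X)$ with $\sup_k[g_k]<\infty$ and $\sup|g_k|\to0$. If $\chi\in C_c^\infty(X)$, then $(\chi g_k)$ is again null, and

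$$[\chi g_k]\le\sup|\chi|\,[g_k]+o(1),\qquad D(\chi g_k)-\chi Dg_k\to0\ \text{ uniformly}.\tag{3}$$

Let $\mathcal N_C$ be the set of $L^1(\mu)$-limits of $Dg_k$ over null sequences with $[g_k]\le C$, and let $\mathcal N=\bigcup_C\mathcal N_C$. Each $\mathcal N_C$ is closed in $L^1(\mu)$. By Mazur's lemma it also contains the corresponding weak $L^2(\mu)$-limits.

We shall use the following compactness fact. Let $F_k(z,y)$ be continuous on $X\times V$, uniformly Lipschitz in $y$ and uniformly bounded at $y=0$. Along a subsequence there is a function $\gamma(z,y)$, Lipschitz in $y$, such that

$$F_k(z(t),y(t))\rightharpoonup\gamma(z(t),y(t))\quad\text{in }L^2[0,1]\tag{4}$$

for every bounded measurable $y(\cdot)$. To see this, take weak limits in $L^2(\mu)$ for rational $y$ and approximate $y(\cdot)$ uniformly by simple functions.

The next two lemmas produce cost functionals with approximately prescribed Dini derivative. They superpose perturbations at separated scales, as is done for pointwise behaviour in [2, 15].

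**Lemma 1.** *Let $v\in\mathcal N_C$ and $\varepsilon>0$. There is a smooth $f$ with $[f]\le C$, $\sup|f|\le\varepsilon$ and $\|Df-v\|_1\le\varepsilon$ such that, for each $\sigma>0$, some $\tau\in[0,1]$ satisfies*

$$|Q_\sigma(f;d)-\tau\,v\cdot d|\le\varepsilon\qquad(\|d\|\le1).$$

*Proof.* Take $N\ge2C/\varepsilon$. From a null sequence defining $v$, choose successively $f_1,\dots,f_N$ and $1=\sigma_0>\sigma_1>\dots>\sigma_N$ so that

$$\sup|f_l|\le\varepsilon\sigma_{l-1}/4,\qquad\|Df_l-v\|_1\le\varepsilon/4,\qquad|Q_\sigma(f_l;d)-v\cdot d|\le\varepsilon/2\ \text{ for }\sigma\le\sigma_l.$$

By (2), $|Q_\sigma(f_l;d)|\le\varepsilon/2$ for $\sigma\ge\sigma_{l-1}$. For given $\sigma$, at most one index $l$ is covered by neither estimate. Hence $f=N^{-1}\sum_lf_l$ has the required properties. ∎

**Lemma 2.** *Let $(g_k)$ be a null sequence such that $\operatorname{dist}_{L^1}(Dg_k,\mathcal N_C)\to0$ for some $C$. For every $\eta>0$ there is $\theta\in\mathcal L_\omega$ such that*

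$$\big|\Theta^+(R;d)-\lim_kS(g_k;d)\big|\le\eta\|d\|$$

*for every $d$ for which the limit exists.*

*Proof.* By homogeneity we consider only $\|d\|\le1$.

*Step 1: reduction to $\|Dg_k\|_1\to0$.* Choose $v_k\in\mathcal N_C$ with $\varepsilon_k=\|Dg_k-v_k\|_1+1/k\to0$. Choose $s_k\le1$ with $|Q_\sigma(g_k;d)-v_k\cdot d|\le\varepsilon_k$ for $\sigma\le s_k$. Let $f_k$ be given by Lemma 1 for $v_k$ and $\varepsilon_ks_k$.

For $\sigma\ge s_k$ we have $|Q_\sigma(f_k;d)|\le2\varepsilon_k$. For $\sigma<s_k$,

$$Q_\sigma(g_k-f_k;d)\le\max\{v_k\cdot d,0\}+2\varepsilon_k\le S(g_k;d)+3\varepsilon_k.$$

Also $S(g_k;d)\le\sup_{\sigma\ge s_k}Q_\sigma(g_k;d)+2\varepsilon_k$. Therefore $S(g_k-f_k;d)-S(g_k;d)\to0$. We replace $g_k$ by $g_k-f_k$ and enlarge $C$ so that $[g_k]\le C$.

*Step 2: superposition.* Fix $\varepsilon>0$. Starting from $\theta_0=0$, we construct smooth $\theta_j$ with

$$[\theta_j]<C+2,\qquad\|D\theta_j\|_1<\varepsilon.\tag{5}$$

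Given $\theta_j$, choose $\sigma_j\le\sigma_{j-1}/2$, where $\sigma_{-1}=1$, so that $|Q_\sigma(\theta_j;d)|\le\varepsilon$ for $\sigma\le\sigma_j$. By Chebyshev's inequality there is a smooth $\chi$, compactly supported in $\{|D\theta_j|<1\}$, with $0\le\chi\le1$ and $\mu\{\chi\ne1\}<\varepsilon$.

For some $\delta>0$ we have $|\theta_j(z)-\theta_j(z')|\le\varrho(z,z')$ whenever $z\in\operatorname{supp}\chi$ and $\varrho(z,z')<\delta$. Indeed, either $V=X$ or $h=o(\omega(h))$. Treating separately these pairs, the pairs outside $\operatorname{supp}\chi$, and the pairs at distance at least $\delta$, we obtain

$$\limsup_k\,[\theta_j+\chi g_k]\le\max\{[\theta_j],\,1+C\}.$$

We can therefore choose $k_j\ge j$ so large that $u_j=\chi g_{k_j}$ and $\theta_{j+1}=\theta_j+u_j$ satisfy (5), together with

$$\sup|u_j|\le2^{-j-2}\varepsilon\sigma_j,\qquad|Q_\sigma(u_j;d)-Q_\sigma(g_{k_j};d)|\le(C+1)\varepsilon\quad(\sigma>0).$$

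The last inequality holds because its left side is at most $C\mu\{\chi\neq1\}+[\chi]\sup|g_{k_j}|$.

The uniform limit $\theta$ of the $\theta_j$ belongs to $\mathcal L_\omega$. For $\sigma\in[\sigma_{j+1},\sigma_j]$, estimate (2) gives $|Q_\sigma(\theta;d)-Q_\sigma(u_j;d)|\le2\varepsilon$. For $\sigma\notin(\sigma_{j+1},\sigma_j)$ we have $|Q_\sigma(u_j;d)|\le2\varepsilon$. Hence the supremum of $Q_\sigma(\theta;d)$ over $[\sigma_{j+1},\sigma_j]$ differs from $S(g_{k_j};d)$ by at most $(C+7)\varepsilon$. Take $\varepsilon=\eta/(C+7)$ and let $j\to\infty$. ∎

We next prepare the Brownian results. Standard facts of stochastic calculus are taken from [18].

Let $B$ be a one-dimensional Brownian motion. For a space interval $I$, let $s_I$ equal $-1$ on its left half, $1$ on its right half and $0$ elsewhere. For a time interval $J$, let $\varphi_J$ be the symmetric tent function of height $1$ supported on $J$. Put

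$$\mu_{J,I}=\int_J1_I(B_t)\,dt,\qquad Z_{J,I}=\int_Js_I(B_t)\,dt,\qquad\widetilde Z_{J,I}=\int_J\varphi_J(t)s_I(B_t)\,dt.$$

**Lemma 3.** *Let $|J|=h$, let $I$ run over a partition of $\mathbb R$ into intervals of length $r$, and put $u=r/\sqrt h$. There are absolute constants $C,c,u_0>0$ such that, for any position of $B$ at the start of $J$,*

$$\mathbb E\sum_I\frac{Z_{J,I}^2+\widetilde Z_{J,I}^2}{\mu_{J,I}}\le Chu,\qquad\mathbb E\sum_I|Z_{J,I}|\le Ch\sqrt u,\tag{6}$$

*where $0/0=0$, and*

$$\mathbb E\sum_I|\widetilde Z_{J,I}|\ge ch\sqrt u\qquad\text{if }u\le u_0.\tag{7}$$

*Proof.* Let $Z$ be either functional, with weight $\varphi=1$ or $\varphi=\varphi_J$, and write $\mu_I=\mu_{J,I}$. Since $|Z|\le\mu_I$, we may assume $u\le1$. Choose $F$ with $F''=2s_I$, $|F'|\le r1_I$ and $|F|\le r^2$. Itô's formula gives

$$Z=-M+O(r^2),\qquad M=\int_J\varphi F'(B)\,dB,\qquad\langle M\rangle\le r^2\mu_I.$$

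Condition on the first visit to $\bar I$ during $J$, and let $s$ be the remaining time. By Lévy's theorem, the local time $L^x$ then accumulated at $x\in I$ has the law of $\max\{\sqrt s\,|G|-a,0\}$. Here $G$ is standard normal and $0\le a\le r$.

Since $\mu_I=\int_IL^xdx$, we get $\mathbb E\mu_I^2\le r^2s$. If $\mu_I\le2\lambda$, then $L^x\le4\lambda/r$ on at least half of $I$. Consequently, for $\lambda\ge r^2$ the event $E_\lambda=\{\lambda<\mu_I\le2\lambda\}$ satisfies

$$\mathbb P(E_\lambda)\le C\min\Big\{\frac{\lambda}{r\sqrt s},\frac{r\sqrt s}{\lambda}\Big\}.$$

Stop $M$ when the time spent in $I$ exceeds $2\lambda$. The stopped martingale has fourth moment at most $Cr^4\lambda^2$, so

$$\mathbb E\big[M^2\mu_I^{-1}1_{E_\lambda}\big]\le Cr^2\,\mathbb P(E_\lambda)^{1/2}.$$

Sum over $\lambda=2^jr^2$, $j\ge0$, and note that $Z^2/\mu_I\le r^2$ when $\mu_I\le r^2$. The conditional expectation of $Z^2/\mu_I$ is thus at most $Cr^2$. The expected number of visited intervals is at most $C/u$. This proves the first bound in (6), and the second follows by Cauchy–Schwarz.

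For (7), consider the intervals within distance $\sqrt h$ of the initial position. There are at least $1/u$ of them. For each, the Gaussian density gives $\mathbb EM^2\ge cr^3\sqrt h$, while $\mathbb EM^4\le Cr^4\mathbb E\mu_I^2\le Cr^6h$. Hölder's inequality yields $\mathbb E|M|\ge cr^2u^{-1/2}$. For small $u$ this dominates the error $O(r^2)$, and summation gives (7). ∎

**Lemma 4.** *Let $f:\mathbb R\to\mathbb R$ be Lipschitz and let $x\in\mathbb R$. Suppose that, for every rational $\zeta$, the slopes of $f$ over the half-open intervals of the grids $\zeta+2^{-n}\mathbb Z$ containing $x$ converge as $n\to\infty$. Then $f$ is differentiable at $x$.*

*Proof.* Let $g$ be a locally uniform subsequential limit of $2^n[f(x+2^{-n}y)-f(x)]$. Call a closed interval admissible if it contains $0$ and its length is an integer power of $2$.

For odd $p$, the grids with $\zeta=j/p$, $0\le j<p$, realize at each level all shifts by multiples of $1/p$ of the mesh. Differences of consecutive slopes tend to zero in each grid. Letting $p\to\infty$, we see that $g$ has the same slope on an admissible interval as on its two halves.

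Thus $g$ has one and the same slope $c$ on all intervals $[0,2^j]$ and $[-2^j,0]$. By repeated halving, it has slope $c$ on every admissible interval with dyadic rational endpoints. Each nonzero $y\in2^j\mathbb Z$ is an endpoint of such an interval whose other endpoint lies in $2^j\mathbb Z$ and is closer to $0$. By induction and continuity, $g(y)=cy$ for all $y$.

The number $c$ is the limit of the slopes for $\zeta=0$, so it does not depend on the subsequence. Hence $f'(x)=c$. ∎

## 3 Main Results

**Definition 1.** A trajectory $R$ is *$\omega$-regular* if $\Theta$ has a u.r.c. at $R$ for every $\theta\in\mathcal L_\omega$. It is *$\omega$-exact* if equality holds in (1) for every $\theta\in\mathcal L_\omega$ and every $d$.

**Theorem 1.** *For $R\in L^\infty_m[0,1]$ the following are equivalent.*

- **(a)** *$R$ is $\omega$-exact.*
- **(b)** *For every $\theta\in\mathcal L_\omega$, the functional $\Theta$ is Gâteaux differentiable at $R$.*
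- **(c)** *For every $\theta\in\mathcal L_\omega$, the function $\theta(t,\cdot)$ is differentiable at $R(t)$ for a.e. $t$.*
- **(d)** *$\int\nabla g_k\,d\mu\to0$ for every null sequence.*
- **(e)** *For every $e\in\mathbb R^m$, the quotients $(\mu_{se}-\mu)/s$ are Cauchy in $\|\cdot\|_\omega$ as $s\downarrow0$.*

*Proof.* Dominated convergence shows that (c) implies (a) and (b).

*Either (a) or (b) implies (d).* Under either assumption, every $\Theta^+(R;\cdot)$ is additive on directions with disjoint supports. If (d) fails, a weak cluster point $v\in\mathcal N$ of $Dg_k$ satisfies $v\cdot e>0$ for some constant $e\in\mathbb R^m$. Lemma 1 gives a null sequence $(f_k)$ with $Df_k\to v$ and

$$S(f_k;d)\to p(d)=\max\{v\cdot d,0\}.$$

By Lemma 2, $p$ is also additive on directions with disjoint supports. Choose $t_0$ so that $d_1=e1_{[0,t_0]}$ and $d_2=-e1_{(t_0,1]}$ satisfy $v\cdot d_1=-v\cdot d_2>0$. Then $p(d_1+d_2)=0<p(d_1)+p(d_2)$, a contradiction.

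*(d) implies (c).* Applying (d) to $(\chi g_k)$ shows that $\nabla g_k\rightharpoonup0$ in $L^2(\mu)$ for every null sequence. Let $\theta_k$ be mollifications converging uniformly to $\theta$. We may assume $\nabla\theta_k\rightharpoonup\xi$ in $L^2(\mu)$.

Fix $e\in\mathbb R^m$, $\lambda\in\mathbb R$ and a Borel set $E\subset\{z:\theta^+(z;e)>\lambda\}$. As in Riesz's rising sun argument, put

$$f_k(z)=\max_{0\le s\le1/k}\,[\theta(z+se)-\lambda s].$$

Then $[f_k]\le[\theta]$ and $f_k\to\theta$ uniformly. The open set $U_k=\{f_k>\theta\}$ contains $E$. At $z\in U_k$ the maximum is attained at some $s>0$, so $f_k(z+\sigma e)\ge f_k(z)+\lambda\sigma$ for $0\le\sigma\le s$.

Thus $f_k$ has slope at least $\lambda$ along every segment in $U_k$ of direction $e$. A sufficiently fine mollification $\tilde f_k$ therefore satisfies $\langle\nabla\tilde f_k,e\rangle\ge\lambda$ on $E$, outside a set of $\mu$-measure at most $1/k$. Since $(\tilde f_k-\theta_k)$ is null,

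$$\int_E\langle\xi,e\rangle\,d\mu\ge\lambda\mu(E).$$

Hence $\theta^+(z;e)\le\langle\xi(z),e\rangle$ for $\mu$-a.e. $z$. The same argument for $-\theta$ shows that the directional derivative exists and equals $\langle\xi(z),e\rangle$ a.e. Taking rational $e$ and using the Lipschitz property, we obtain (c).

*(e) implies (d).* Given $\varepsilon>0$, condition (e) provides $s>0$ such that $|Dg\cdot e-Q_s(g;e)|\le\varepsilon[g]$ for all smooth $g$. For a null sequence, $Q_s(g_k;e)\to0$ by (2).

*(d) implies (e).* If (e) fails, there are $s_k,s_k'\downarrow0$ and smooth $f_k$ with $[f_k]\le1$ and $Q_{s_k}(f_k;e)-Q_{s'_k}(f_k;e)\ge c>0$. The null sequence

$$g_k=\int_0^1\big[f_k(\cdot+\tau s_ke)-f_k(\cdot+\tau s_k'e)\big]\,d\tau$$

then satisfies $Dg_k\cdot e\ge c$, contrary to (d). ∎

**Theorem 2.** *A trajectory $R\in L^\infty_m[0,1]$ is $\omega$-regular if and only if, for every $e\in\mathbb R^m$,*

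$$\|\mu_{se}+\mu_{-se}-2\mu\|_\omega=o(s)\qquad(s\downarrow0).\tag{8}$$

*Proof. Sufficiency.* Fix $\theta,d_1,d_2$, and choose $\sigma_k\downarrow0$ realizing $\Theta^+(R;d_1+d_2)$. Let $\gamma$ be a limit, in the sense of (4), of $[\theta(z+\sigma_ky)-\theta(z)]/\sigma_k$.

Test (8) with $\chi\,\theta(\cdot+\sigma_ky)$, where $\chi\in C_c^\infty(X)$. Taking $\chi$ outside the second difference costs $O(\sigma_k^2)$. Hence

$$\gamma(z,y+e)+\gamma(z,y-e)=2\gamma(z,y)\qquad\mu\text{-a.e.}$$

Since $\gamma(z,0)=0$, the function $\gamma(z,\cdot)$ is linear on $\mathbb R^m$ for a.e. $z$. By (4),

$$\Theta^+(R;d_1+d_2)=\lim_kQ_{\sigma_k}(\theta;d_1)+\lim_kQ_{\sigma_k}(\theta;d_2)\le\Theta^+(R;d_1)+\Theta^+(R;d_2).$$

Thus $\Theta$ has a u.r.c. at $R$.

*Necessity.* Suppose (8) fails for $e$. We construct a nonconvex function $p$ and then realize it approximately by Lemma 2.

*Step 1: a bounded limit profile.* There are $s_k\downarrow0$ and smooth $f_k$ with $[f_k]\le1$ such that

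$$g_k=2f_k-f_k(\cdot+s_ke)-f_k(\cdot-s_ke)$$

satisfies $\int g_k\,d\mu\le-cs_k$, with $c>0$. After mollifying $f_k$ along $V$ at a small fixed multiple of $s_k$ and decreasing $c$, we also have

$$[g_k]\le4,\qquad|g_k|\le Cs_k,\qquad|D^2g_k|\le C/s_k.\tag{9}$$

Let $\gamma$ be a limit of $g_k(z+s_ky)/s_k$ in the sense of (4). It is bounded, and $K_0=\{z:\gamma(z,0)<0\}$ has positive measure.

Choose $w_1,\dots,w_q\in\mathcal N$ that are pointwise linearly independent on a set $K\subset K_0$ of positive measure, with $q$ maximal. By Lusin's theorem we may take $K$ compact and the $w_j$ continuous on $K$. Let $W(z)$ be their span, a version of the normal space to a measure (compare [5]). Let $P(z)$ be the orthogonal projection of $V$ onto $W(z)^\perp$. We need two facts.

(i) Every bounded Borel field $v$ that vanishes off $K$ and has $v(z)\in W(z)$ on $K$ lies in some $\mathcal N_{C'}$, with $C'$ depending on $v$ only through a bound for $|v|$. To see this, write $v=\sum a_jw_j$ with bounded $a_j$, approximate the $a_j$ boundedly in $L^1(\mu)$ by functions in $C_c^\infty(X)$, and use (3).

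(ii) For a.e. $z\in K$, the function $\gamma(z,\cdot)$ is constant along $W(z)^\perp$. Indeed, given $y,y'\in V$, let $w\in\mathcal N$ be a weak cluster point of $D\int_0^1g_k(\cdot+s_k(y+\tau y'))\,d\tau$. Then $|w|\le8$ and

$$\gamma(z,y+y')-\gamma(z,y)=\langle w(z),y'\rangle\quad\text{a.e.}$$

By maximality, $w(z)\in W(z)$ a.e. on $K$. So the left side is at most $8|y'-P(z)y'|$ in absolute value. Apply this to rational $y,y'$ and use continuity.

*Step 2: nonconvexity.* Put

$$G(d)=\int_{\{t:\,z(t)\in K\}}\gamma(z(t),d(t))\,dt,\qquad p(d)=\sup_{\lambda>0}\frac{G(\lambda d)-G(0)}{\lambda}.$$

By (9), for $d$ in a bounded set these quotients are uniformly Lipschitz in $\lambda$ and are $O(1/\lambda)$. For functions with these bounds, convergence at every rational $\lambda>0$ implies uniform convergence on $(0,\infty)$.

Let

$$A(\lambda)=\frac{G(\lambda e)+G(-\lambda e)-2G(0)}{2\lambda}.$$

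By (9), $|A(\lambda)|\le C\min\{\lambda,1/\lambda\}$. Second differences telescope, so the sums $\sum_{j=1}^NG(\pm je)$ are bounded independently of $N$. As $G(0)<0$, it follows that $a=\sup A>0$.

Let $\psi$ be a $1$-periodic step function with $\psi(t+\frac12)=-\psi(t)$. By the Riemann–Lebesgue lemma and the uniform convergence just noted,

$$\lim_{n\to\infty}p(\psi(n\,\cdot)e)=\pi(\psi):=\sup_{\lambda>0}\int_0^1|\psi|\,A(\lambda|\psi|)\,dt.$$

Take such a function $\psi_0$ with $|\psi_0|=1$, so that $\pi(\psi_0)=a$. Partition the period into sets $E_1,\dots,E_N$ of measure $1/N$, each a union of two intervals exchanged by translation by $\frac12$. The functions $\psi_i=\frac12\psi_0(1+N1_{E_i})$ have average $\psi_0$, and

$$\pi(\psi_i)=\sup_\lambda\Big\{\frac{N-1}{2N}A\Big(\frac\lambda2\Big)+\frac{N+1}{2N}A\Big(\frac{(N+1)\lambda}2\Big)\Big\}\le\frac{N+1}{2N}\,a+\frac{C}{\sqrt N}.$$

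The inequality holds because one of the two arguments lies outside $(N^{-1/2},N^{1/2})$. For large $N$ the right side is less than $a$. So $p$ is not convex. Fix a finite set $\mathcal D$ of directions that witnesses this.

*Step 3: realization.* Given $\varepsilon\in(0,1)$, choose a smooth compactly supported matrix function $\widetilde P$ with $|\widetilde P-P|\le\varepsilon^2$ on $K$. Choose $\chi\in C_c^\infty(X)$ with $0\le\chi\le1$ and $\|\chi-1_K\|_1\le\varepsilon$. Let $\kappa$ be a fixed smooth probability density supported in the unit ball of $V$, and put

$$g_k^\varepsilon(z)=\chi(z)\int_Vg_k\big(z+\varepsilon^{-1}s_k\widetilde P(z)y\big)\kappa(y)\,dy.$$

For large $k$, these functions satisfy bounds of the form (9) with constants independent of $\varepsilon$. Moreover $Dg_k^\varepsilon=\chi b_k+o(1)$ uniformly, where

$$b_k(z)=\int_VDg_k\big(z+\varepsilon^{-1}s_k\widetilde P(z)y\big)\kappa(y)\,dy.$$

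Integration by parts in $y$ gives $|\widetilde P^{\mathsf T}b_k|\le C\varepsilon$. Hence $Dg_k^\varepsilon$ is within $C\varepsilon+o(1)$, in $L^1(\mu)$, of $1_K(b_k-Pb_k)$. By (i), this field belongs to a fixed $\mathcal N_{C'}$. By (4) and (ii), for each $\lambda\ge0$,

$$\lim_k\frac1{s_k}\int_0^1g_k^\varepsilon\big(z(t)+s_k\lambda d(t)\big)\,dt=G(\lambda d)+O(\varepsilon).$$

Now let $\varepsilon=\varepsilon_k$ tend to zero slowly enough. We obtain a null sequence that satisfies the hypothesis of Lemma 2 and for which

$$Q_{\lambda s_k}(g_k^{\varepsilon_k};d)\to\frac{G(\lambda d)-G(0)}\lambda\qquad(d\in\mathcal D,\ \lambda>0\text{ rational}).$$

As in Step 2, the convergence is uniform in $\lambda$. Thus $S(g_k^{\varepsilon_k};d)\to p(d)$ on $\mathcal D$. With $\eta$ small, Lemma 2 gives $\theta\in\mathcal L_\omega$ for which $\Theta^+(R;\cdot)$ is not convex. ∎

The two properties already differ for autonomous integrands.

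**Corollary 1.** *Let $\omega\equiv0$. A trajectory is exact if and only if its occupation measure is absolutely continuous. For $m=1$, it is regular if and only if its distribution function $F$ satisfies*

$$\int_{\mathbb R}|F(x+s)+F(x-s)-2F(x)|\,dx=o(s).$$

*There are nondecreasing scalar trajectories that are regular but not exact.*

*Proof.* Every Lipschitz function on $\mathbb R^m$ is differentiable $\mu$-a.e. if and only if $\mu$ is absolutely continuous. This is Rademacher's theorem together with its converse [10]. The first assertion now follows from Theorem 1. For $m=1$ the displayed integral is the norm in (8) with $e=1$, which gives the second.

There is a continuous singular distribution function on $[0,1]$ whose second differences within $[0,1]$ are uniformly $o(s)$ [13, 17]. Extend it by constants. The points within distance $s$ of the endpoints contribute $o(s)$ to the integral, by continuity. Its quantile function is the required trajectory. ∎

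In the last two theorems $m=1$, the modulus $\omega$ is fixed, and $R=B$ is a standard Brownian path on $[0,1]$.

**Theorem 3.** *If $\omega(h)=o(\sqrt h)$ as $h\downarrow0$, then $B$ is almost surely $\omega$-regular. Otherwise it is almost surely not $\omega$-regular.*

*Proof.* Put $\Delta(s)=\|\mu_s+\mu_{-s}-2\mu\|_\omega$, a $2$-Lipschitz function of $s$. Divide $[0,1]$ into $n$ intervals $J$ of length $h=1/n$, and let $s=u\sqrt h$ with $u>0$ fixed.

Freezing the time variable on each $J$ gives

$$\Delta(s)\le4\omega(h)+\sum_JY_J,\qquad Y_J=\int_{\mathbb R}|Z_{J,[x-s,x+s)}|\,dx.$$

The variables $Y_J/(sh)$ depend only on the increments of $B$ on $J$, so they are independent. They are bounded by $2$, and by (6) their means are at most $C\sqrt u$. If $\omega(h)=o(\sqrt h)$, Hoeffding's inequality and the Borel–Cantelli lemma give $\limsup\Delta(s)/s\le C\sqrt u$ almost surely along $s=u/\sqrt n$. The Lipschitz property extends this to all $s\downarrow0$. Letting $u\downarrow0$ through a sequence proves (8).

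Otherwise $\omega(1/n)\ge c/\sqrt n$ for infinitely many $n$. For these $n$, let $t_J$ be the left endpoint of $J$ and put

$$f(t,x)=\sum_J\varphi_J(t)\max\{\sqrt h-|x-B_{t_J}|,0\}.$$

By concavity of $\omega$, the constants $[f]$ are bounded. By Brownian scaling, $h^{-1/2}\int f\,d(2\mu-\mu_s-\mu_{-s})$ is an average of $n$ independent bounded variables whose common law depends only on $u$. Their mean is positive for large $u$, because the two translated terms tend to zero as $u\to\infty$. The same concentration argument shows that (8) fails almost surely. ∎

**Theorem 4.** *If*

$$\int_0^1\Big(\frac{\omega(h)}{\sqrt h}\Big)^{2/3}\frac{dh}h<\infty,\tag{10}$$

*then $B$ is almost surely $\omega$-exact. Otherwise it is almost surely not $\omega$-exact.*

The exponent comes from balancing two quantities. During a time $h$, the path favours one half of an interval of length $r$ with a relative bias of order $(r/\sqrt h)^{1/2}$. During that time, the slope of an integrand over the interval can change by about $\omega(h)/r$. When these quantities agree, their square is $(\omega(h)/\sqrt h)^{2/3}$. Square summability then decides the matter, much as in Kakutani's theorem [14].

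*Proof. Sufficiency.* If $\omega\equiv0$, replace it by $\omega(h)=h$, which enlarges the class. Put $r(h)=\omega(h)^{2/3}h^{1/6}$. This function is increasing, and $r(2h)\le2r(h)$. Condition (10) says that $\sum_hr(h)/\sqrt h<\infty$, where $h$ runs over the powers of $2$ not exceeding $1$.

For large $n$, put $r_n=2^{-n}$, let $h_n$ be the largest such $h$ with $r(h)\le r_n$, and put $u_n=r_n/\sqrt{h_n}$. Then $r_n/2<r(h_n)\le r_n$, so $h_n$ is strictly decreasing and

$$\sum_nu_n<\infty,\qquad\omega(h_n)/r_n\le\sqrt{u_n}.\tag{11}$$

Fix a rational $\zeta$, and let $I_n(t)$ be the interval of the grid $\zeta+r_n\mathbb Z$ containing $B_t$. For a fixed path, regard $[0,1]$ with Lebesgue measure as a probability space. Let $E_n$ be conditional expectation given $I_n(t)$ and the dyadic time interval of length $h_n$ containing $t$. These partitions refine one another. Put

$$\beta_n=E_n\big[s_{I_n(t)}(B_t)\big],\qquad W_n=\frac1{r_n}\sum_{h\le h_n}\omega(h)\sum_{|J|=h}\ \sum_{|I|=r_n}|Z_{J,I}|,$$

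where $J$ runs over dyadic time intervals and $I$ over intervals of the grid. By (6), $\mathbb E\|\beta_n\|_2^2\le Cu_n$ and

$$\sum_n\mathbb EW_n\le C\sum_h\omega(h)h^{-1/4}\sum_{n:\,r_n\ge r(h)}r_n^{-1/2}\le C\sum_h\frac{r(h)}{\sqrt h}<\infty.$$

Thus, almost surely, for all rational $\zeta$,

$$\sum_n\big(\|\beta_n\|_2^2+W_n\big)<\infty.\tag{12}$$

Fix such a path. The rest of the argument is deterministic and applies to every $\theta$ with $[\theta]\le1$.

Let $a_n(t)$ be the slope of $\theta(t,\cdot)$ over $I_n(t)$, and put $A_n=E_na_n$. Then $|A_n|\le1$, and (11) gives $|A_n-a_n|\le2\sqrt{u_n}$. For $I=I_n(t)=[x,x+r_n)$ we have

$$a_{n+1}(t)-a_n(t)=c_I(t)s_I(B_t),\qquad c_I(t)=\frac{\theta(t,x)+\theta(t,x+r_n)-2\theta(t,x+r_n/2)}{r_n}.$$

Let $t^{(h)}$ be the left endpoint of the dyadic interval of length $h$ containing $t$. Expand

$$c_I(t)=c_I(t^{(h_n)})+\sum_{h<h_n}\big[c_I(t^{(h)})-c_I(t^{(2h)})\big].$$

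Each bracket is constant on dyadic intervals of length $h$ and is at most $4\omega(h)/r_n$ in absolute value. The first term is measurable for the $n$th partition, and its absolute value is at most $|A_{n+1}-A_n|+6\sqrt{u_n}+2\sqrt{u_{n+1}}$. Hence $\delta_n=E_n(A_{n+1}-A_n)=E_n(a_{n+1}-a_n)$ satisfies

$$\|\delta_n\|_1\le\big(\|A_{n+1}-A_n\|_2+6\sqrt{u_n}+2\sqrt{u_{n+1}}\big)\|\beta_n\|_2+4W_n\le\tfrac14\|A_{n+1}-A_n\|_2^2+\varepsilon_n,$$

where $\sum\varepsilon_n<\infty$ by (11) and (12). It follows that

$$\|A_{n+1}\|_2^2-\|A_n\|_2^2=\|A_{n+1}-A_n\|_2^2+2\int_0^1A_n\delta_n\,dt\ge\tfrac12\|A_{n+1}-A_n\|_2^2-2\varepsilon_n.$$

Summing, we get $\sum\|A_{n+1}-A_n\|_2^2<\infty$, and then $\sum\|\delta_n\|_1<\infty$. So $A_n-\sum_{j<n}\delta_j$ is an $L^1$-bounded martingale, and $a_n(t)$ converges for a.e. $t$. This holds for every rational $\zeta$. Lemma 4 now gives condition (c) of Theorem 1.

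*Necessity.* Suppose the integral in (10) diverges. We shall contradict condition (d) of Theorem 1.

*Step 1: choice of scales.* Put $h_j=2^{-j}$, $j\ge0$. Interpolate $\omega$ linearly between these points, and extend by a constant on $[1,\infty)$. The interpolant is concave, so it has the form

$$\sum_jw_j\min\{1,h/h_j\}\le\omega(h),\qquad w_j\ge0,\tag{13}$$

with equality at every $h_i$. Thus

$$\frac{\omega(h_i)}{\sqrt{h_i}}=\sum_j2^{-|i-j|/2}\frac{w_j}{\sqrt{h_j}}.$$

Subadditivity of $x^{2/3}$ gives $\sum_j(w_j/\sqrt{h_j})^{2/3}=\infty$. Let $r_j$ be the largest integer power of $2$ such that

$$u_j:=r_j/\sqrt{h_j}\le\min\big\{u_0,(w_j/\sqrt{h_j})^{2/3}\big\},$$

with $r_j=0$ if $w_j=0$. Then $r_j\to0$, $\sum u_j=\infty$ and $r_j\sqrt{u_j}\le w_j$.

Keep only those indices $i$ for which $r_i>r_l$ for all $l>i$. For each $j$ there is a retained $i\ge j$ with $r_i\ge r_j$, and hence $u_j\le2^{-(i-j)/2}u_i$. So the sum of the retained $u_i$ still diverges. After renumbering, both $h_n$ and $r_n$ are strictly decreasing powers of $2$.

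*Step 2: construction.* Fix $k\ge16$. Choose $N$ with $U=\sum_{k\le n<N}u_n\ge k$, and put $\eta_n=\sqrt{u_n}/U$ for $k\le n<N$. Then

$$\sum\eta_n\sqrt{u_n}=1,\qquad\sum\eta_n^2\le1/k,\qquad\eta_nr_n\le w_n.\tag{14}$$

A box of level $n$ is a product $J\times I$ of half-open dyadic intervals with $J\subset[0,1]$, $|J|=h_n$ and $|I|=r_n$. Starting from $a_k=0$, define

$$a_{n+1}(t,x)=a_n(t,x)+\eta_n\sum_{J\times I\text{ active}}\operatorname{sgn}(\widetilde Z_{J,I})\,\varphi_J(t)s_I(x).$$

Here a box of level $n$ is *active* if $|a_n|\le1$ on it and, when $n>k$, the box of level $n-1$ containing it is active. Thus $|a_n|\le2$ everywhere.

On a box of level $n$, the function $a_n$ does not depend on $x$. Its oscillation there is at most $o_n=2\sum_{k\le l<n}2^{l-n}\eta_l$, and $\sum o_n^2\le4/k$.

Put $g_k(t,x)=\int_0^xa_N(t,y)\,dy$. The contribution of level $n$ has height at most $\eta_nr_n/2$. It changes by at most $\eta_nr_n\min\{1,h/h_n\}$ over a time $h$. By (13) and (14),

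$$[g_k]\le2,\qquad\sup|g_k|\le\sum_{n\ge k}w_n\longrightarrow0.$$

*Step 3: the slope along the path.* Fix a time interval $J_0$ of level $k$, and put

$$\Lambda=\frac1{h_k}\int_{J_0}a_N(t,B_t)\,dt=\frac1{h_k}\sum_n\eta_n\sum_{\substack{J\times I\text{ active of level }n\\J\subset J_0}}|\widetilde Z_{J,I}|.$$

Then $0\le\Lambda\le2$. Expand $a_{n+1}^2-a_n^2$ on each active box. In the cross term, replace $a_n$ by one of its values on the box, with error at most $o_n$. Summation gives

$$\frac1{h_k}\int_{J_0}a_N(t,B_t)^2dt\le2\Lambda+\sum_n(2o_n\eta_n+\eta_n^2)\le2\Lambda+\frac5k.$$

Let $\alpha$ be the proportion of $t\in J_0$ for which $(t,B_t)$ lies in an inactive box. On the first such box, say of level $n$, we have $a_N=a_n$ and $|a_n|\ge1-o_n\ge\frac12$. Hence $\alpha\le8\Lambda+20/k$.

Let $\mathbb E'$ denote expectation conditional on the path up to the start of $J_0$. Apply (7) to all boxes over $J_0$, and estimate the inactive ones by Cauchy–Schwarz and (6). With (14), this gives

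$$\mathbb E'\Lambda\ge\sum_n\eta_n\sqrt{u_n}\,\big(c-C\sqrt{\mathbb E'\alpha}\big)\ge c-C\sqrt{8\,\mathbb E'\Lambda+20/k}.$$

Therefore $\mathbb E'\Lambda\ge c_1$ for all large $k$, where $c_1>0$ is an absolute constant.

As $J_0$ runs through the intervals of level $k$, the variables $\Lambda-\mathbb E'\Lambda$ are martingale differences bounded by $2$. Their average has variance at most $4h_k$. Since $\sum h_k<\infty$, almost surely

$$\liminf_k\int_0^1\partial_xg_k(t,B_t)\,dt\ge c_1.$$

The path spends zero time at dyadic points, so $\partial_xg_k$ is continuous at $(t,B_t)$ for a.e. $t$. Sufficiently fine mollifications of the $g_k$ therefore form a null sequence that violates (d). ∎

## 4 Conclusion

For integrands that are Lipschitz in the state and have a concave modulus in time, two properties of a trajectory have been characterized through its graph measure. Zygmund smoothness of the translates is equivalent to every cost functional having an upper regular convexificator. Their differentiability is equivalent to Fatou's inequality always being an equality, and in that case the gradient itself gives the convexificator.

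Along a one-dimensional Brownian path the properties separate. If $\omega(h)=\sqrt h\,(\log1/h)^{-\beta}$ near $0$ with $0<\beta\le3/2$, then almost surely every cost functional has an upper regular convexificator. For some costs, however, no choice of upper semi-regular convexificators of the integrand recovers it by integration.
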